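# Linear Sketches: Detection Implies Sparsification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahn, Guha, and McGregor showed that $\tilde O(n\epsilon^{-2})$ linear measurements of a graph determine all of its cuts up to a factor $1\pm\epsilon$. A far easier fact is that $O(n)$ parities decide whether one cut, named afterwards, is empty. We show that a statement of the second kind implies one of the first kind, for every family of queries.

Let $\mathcal Q$ be any family of subsets of a universe of size $N$, and let the input be a set $E$, without multiplicities. Suppose that a linear sketch over any finite abelian group decides, with probability $2/3$, whether a single given query meets $E$. We prove that for $1/N\le\epsilon<1$, applying $\epsilon^{-2}\,\mathrm{polylog}\,N$ copies of this sketch to random subsets of $E$ yields a reweighted subset of $E$ that $(1\pm\epsilon)$-approximates $|Q\cap E|$ for all $Q\in\mathcal Q$ at once. The optimal sketch sizes for the two tasks therefore agree up to this factor, and the exponent of $\epsilon$ cannot be improved. If the sketch is an arbitrary nonlinear function of the set, $\mathrm{polylog}\,N$ copies still yield a subset of $E$ that meets every query that $E$ meets. These results bound the size of the sketch. Our decoders use exponential time and working space.

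**Keywords:** data streams, linear sketches, sparsification, set systems, online prediction

## 1. INTRODUCTION

A data set that is too large to store, changes over time, or is spread across many machines is often replaced by a linear sketch. One then wants to answer many counting queries from the sketch with small relative error. The best-known success concerns graph cuts: Ahn, Guha, and McGregor [2] recover from a near-linear sketch a weighted subgraph that approximates every cut. This raises a basic question. For which families of counting queries is such a sketch possible?

There is an obvious necessary condition. A relative-error estimate distinguishes zero from nonzero, so there must be a small sketch that tells whether one query is empty. We call such a sketch a *detector*. For cuts, a detector is easy to build. Keep each edge with probability $1/2$ and record the parity of every degree. The parities on one side of a cut sum to zero if the cut is empty, and to a random bit otherwise.

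Our main result is that this necessary condition is also sufficient. Any linear detector with $s$ bits, for any family of queries, gives a linear sketch for sparsification with $\tilde O(s\epsilon^{-2})$ bits. Here and below, $\tilde O$ hides factors polylogarithmic in the size $N$ of the universe. The new sketch consists only of copies of the detector, restricted to random parts of the universe.

The result can be read as a passage from "for each" to "for all." The usual way to make this passage is to repeat the sketch $\log|\mathcal Q|$ times and take a union bound. For cuts this costs a factor of $n$, and the resulting sketch is as large as the graph. Earlier constructions avoid the loss by using the structure of their queries, such as components that can be contracted or Laplacians that can be inverted. We show that no such structure is needed.

### 1.1 Applications of the Reduction

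Since the new sketch is linear, it can be maintained in one pass over a stream of insertions and deletions whose final contents form a set. Sketches computed at different sites can be added. The reduction also preserves locality. If each vertex or site computes its share of the detector from its own data, the same holds for the sparsifier sketch, and each share grows by a factor $\tilde O(\epsilon^{-2})$.

The reduction applies even where the optimal sketch size is unknown. For example, take a constraint satisfaction problem over any finite domain in which variables can be fixed to constants. Any linear sketch that decides satisfiability gives one of nearly the same size that approximates the number of constraints violated by every assignment (Corollary 5.3).

### 1.2 Related Work

Graph sketching began with spanning forests [1] and cut sparsifiers [2, 9]. Later constructions handle spectral sparsifiers and rows of a known real matrix [13], hypergraph cuts [10, 15], and cuts under arbitrary weight updates [6, 18]. For graphs, one fixed cut can be approximated with $\tilde O(n/\epsilon)$ bits [19], while all cuts require $\Omega(n/\epsilon^2)$ bits when $\epsilon>1/\sqrt n$ [3]. Each of these constructions is specific to its queries. On those queries they are more efficient than our general reduction, and we do not treat spectral approximation or arbitrary weight updates.

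The closest result in spirit is due to Brakensiek and Guruswami [5], following work on codes [14]. They show that, up to a factor $\tilde O(\epsilon^{-2})$, the size of a sparsifier for any set system is its *non-redundancy*. This is the largest size of a set in which every element is the only member of the set in some query. Their theorem concerns existence, and non-redundancy does not govern sketching. The prefixes $\{1,\dots,i\}$ have non-redundancy one, yet a linear detector for them needs $\Omega(N/\log N)$ bits: after amplification, one can read the input from left to right, subtracting each element found. Our theorem identifies the quantity that plays the same role for linear sketches.

Streaming satisfiability has been characterized for insertion-only streams [21] and, for Boolean constraints, under deletions [4]. General streaming algorithms reduce to linear sketches under some conditions [17] but not under others [12]. We make no claim about detectors whose state depends on the history of the stream.

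We borrow several tools. Our predictor is the "specialists" algorithm of Freund, Schapire, Singer, and Warmuth [8]. Guessing random inclusion bits to show that an output depends on certain items is used in privacy auditing [22]. The idea of storing important elements and sampling the others appears in [2], and in the iterated form we use in [5, 16]. Our packing and chaining arguments follow the pattern of Dudley [7] and Haussler [11].

### 1.3 Our Results and Roadmap

Section 2 gives the definitions. The results are as follows.

1. *Recovery by prediction.* Suppose the input is restricted to a random set $R$ before it is sketched. If the sketch helps predict whether $z\in R$, then $z$ must belong to the input. In Section 3 we turn this observation into a decoder that consults exponentially many hypotheses and yet, with high probability, reports no false element.

2. *Certificates.* For any detector that is a function of the input set, linear or not, $\mathrm{polylog}\,N$ copies recover a subset of the input that meets every query the input meets (Theorem 4.1). For cuts, this means recovering a subgraph that contains a spanning forest.

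3. *Sparsifiers.* For any linear detector, $\tilde O(\epsilon^{-2})$ copies recover an $\epsilon$-sparsifier of the input set (Theorem 4.2). This is our main result. Section 5 gives examples.

## 2. PRELIMINARIES

### 2.1 Model Definitions

Fix $N\ge2$ and a family $\mathcal Q$ of subsets of $[N]$, called *queries*. The input is a set $E\subseteq[N]$. Random coins are public, and the decoder knows $\mathcal Q$ and has unbounded computational resources.

**Definition 1 (Sketches).** An *$s$-bit sketch*, for an integer $s\ge1$, is a random function $\phi$ on subsets of $[N]$ that takes at most $2^s$ values for each setting of the coins. It is *linear* if the coins determine an abelian group $\Gamma$ of order at most $2^s$ and elements $a_1,\dots,a_N\in\Gamma$ such that $\phi(X)=\sum_{e\in X}a_e$.

This includes $d$ integer measurements with coefficients of magnitude at most $M$. Reducing them modulo $2NM+1$ loses nothing and gives $s=O(d\log(NM))$.

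**Definition 2 (Detectors).** A *detector* for $\mathcal Q$ is a sketch $\phi$ together with a Boolean function $\mathrm{Test}$, which may depend on the coins, such that for each $X\subseteq[N]$ and each $Q\in\mathcal Q$,
$$\mathbb P\big[\mathrm{Test}(\phi(X),Q)=\mathbf 1[X\cap Q\ne\emptyset]\big]\ge 2/3 .$$

The sketch does not depend on $Q$. Errors on different queries may be correlated in any way.

### 2.2 Set System Definitions and Notation

**Definition 3 (Certificates).** A set $B\subseteq E$ is a *certificate* for $E$ if every query that meets $E$ also meets $B$.

**Definition 4 (Sparsifiers).** A weighting $w:E\to\mathbb R_{\ge0}$ is an *$\epsilon$-sparsifier* of $E$ if
$$\forall Q\in\mathcal Q,\qquad(1-\epsilon)|Q\cap E|\le w(Q\cap E)\le(1+\epsilon)|Q\cap E| .$$

We write $X-z$ for $X\setminus\{z\}$. The *closure* of $X$ is
$$\mathrm{cl}(X)=\{z\in[N]:\text{every query containing } z\text{ meets }X\}.$$
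Closure is monotone and $X\subseteq\mathrm{cl}(X)$. A query that avoids $X$ also avoids $\mathrm{cl}(X)$, so $\mathrm{cl}(\mathrm{cl}(X)\cup Y)=\mathrm{cl}(X\cup Y)$. A set $B\subseteq E$ is a certificate exactly when $\mathrm{cl}(B)=\mathrm{cl}(E)$. For $z\notin\mathrm{cl}(X)$, let $Q(z,X)$ be the first query, in a fixed order, that contains $z$ and avoids $X$.

A *sample of rate $q$* contains each element independently with probability $q$. A sample has *intensity* $\lambda$ if its rate is $1-e^{-\lambda}$. Intensities add when we take unions of independent samples. Logarithms are to base 2.

### 2.3 Algorithmic Preliminaries

"With high probability" (w.h.p.) means with probability at least $1-N^{-a}$, where the constant $a$ can be made as large as needed by increasing hidden constants. We assume $1/N\le\epsilon<1$. We will take union bounds over polynomially many such events without further comment.

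A majority vote over $O(\log N)$ independent copies of a detector answers each fixed query correctly w.h.p. This amplified detector has $s'=O(s\log N)$ bits, and it is linear if the original is. From now on, $\phi$ and $\mathrm{Test}$ refer to it.

A *probe* of a set $X$ is the value $\phi(X)$ computed with fresh coins, together with those coins. All our sketches are collections of probes of sets $E\cap R$. The sets $R$ are public and are drawn in advance, from a distribution that depends only on $N$ and $\epsilon$.

The only outside results needed in the proofs are Markov's inequality and the following bound.

**Lemma 2.1 (Hoeffding).** *A sum of $m$ independent variables, each confined to an interval of length $L$, exceeds its mean by at least $x>0$ with probability at most $\exp(-2x^2/(mL^2))$.*

## 3. RECOVERY BY PREDICTION

Let $T$ be an unknown set. Let $R_1,\dots,R_t$ be independent samples of $[N]$ of rate $1/2$, and let $y_i$ be a probe of $T\cap R_i$. If we knew a query with $Q\cap T=\{z\}$, then $\mathrm{Test}(y_i,Q)$ would predict whether $z\in R_i$. We do not know such a query, and among exponentially many candidates some will appear to work by accident. We therefore combine the candidates into a single predictor, and judge each element by how well that predictor does on it.

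**Definition 5 (Rules).** A *rule* $h$ consists of disjoint sets $D_h,P_h\subseteq[N]$, an integer *cost* $u_h\ge\max\{1,|D_h|+|P_h|\}$, and a function $f_h$ that maps a probe and a subset of $D_h$ to a subset of $P_h$. The rule *holds* if
$$f_h(y_i,R_i\cap D_h)=R_i\cap P_h\quad\text{for all } i\le t.$$
A finite collection of rules is *admissible* if, for every $u$, it has at most $(2N)^u$ rules of cost $u$.

The decoder appears in Figure 1. It uses $\gamma=\Theta(\log N)$ and $t=\lceil(\log(4N)+\gamma+1)/\eta\rceil$. The quantity $M_z$ is the wealth of a gambler who bets on the bits $\mathbf 1[z\in R_i]$.

> **Algorithm GUESS($\eta$)**
>
> 1. Set $H=\emptyset$, $M_z=1$ for each $z\in[N]$, and $w_h=(4N)^{-u_h}$ for each rule $h$.
> 2. For $i=1,\dots,t$:
>    - (a) Read $R_i\cap H$. Each rule $h$ defines a distribution $\mu_h$ for the bits of $R_i$ on $(D_h\cup P_h)\setminus H$. The bits on $D_h\setminus H$ are uniform, and the bits on $P_h\setminus H$ are those given by $f_h$ from $y_i$ and the bits on $D_h$.
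>    - (b) For each $z\notin H$, in increasing order:
>      - Call $h$ *active* if $w_h>0$ and $z\in D_h\cup P_h$. For active $h$, let $p_h$ be the distribution of the bit of $z$ under $\mu_h$, conditioned on the bits already read.
>      - Let $p$ be the average of these distributions, weighted by $w_h$. If no rule is active, let $p$ be uniform.
>      - Read $x=\mathbf 1[z\in R_i]$. Multiply $M_z$ by $2p(x)$. Multiply each active $w_h$ by $p_h(x)/p(x)$, where $0/0=0$.
>    - (c) Add to $H$ every $z$ with $M_z\ge2^\gamma$.
> 3. Return $H$.

**Figure 1:** Recovery by prediction. All steps are part of decoding.

The conditioning in Step 2(b) is well defined, because a rule's weight becomes zero as soon as it assigns probability zero to a bit that is read.

**Lemma 3.1.** *Fix a set $T$, an admissible collection of rules, and $0<\eta<1$. GUESS uses $t=O(\eta^{-1}\log N)$ probes, and its output $H$ satisfies:*

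1. *$H\subseteq T$ w.h.p.*
2. *$|P_h\setminus H|\le\eta u_h$ for every rule $h$ that holds.*
3. *$|H|\le s't$ w.h.p.*

*Proof.* (1) Fix $z\notin T$. Condition on the coins of the probes and on the bits of all other elements. This fixes $y_1,\dots,y_t$ and leaves the bits of $z$ independent and uniform. While $z\notin H$, the distribution $p$ used for $z$ in round $i$ is computed without reading the $i$th bit of $z$. Hence the factor $2p(x)$ has conditional mean one, and the final value of $M_z$ has mean one. Since $M_z$ does not change after $z$ enters $H$, Markov's inequality gives $\mathbb P[z\in H]\le2^{-\gamma}$.

(2) The total weight starts at no more than $\sum_{u\ge1}(2N)^u(4N)^{-u}=1$. By the definition of $p$, it never increases.

Suppose $h$ holds. Let $A=D_h\cup P_h$, and let $H_i$ be the set $H$ at the start of round $i$. In that round, $\mu_h$ gives the true bits probability $2^{-|D_h\setminus H_i|}$. So $w_h$ is multiplied by $2^{|P_h\setminus H_i|}$ and divided by the product of the factors $2p(x)$ over $z\in A\setminus H_i$. At the end,
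$$1\ge w_h\ge\frac{(4N)^{-u_h}\,2^{t|P_h\setminus H|}}{\prod_{z\in A}M_z}.$$
Each $M_z$ at most doubles in a round, so $M_z<2^{\gamma+1}$. Taking logarithms gives $t|P_h\setminus H|\le u_h(\log(4N)+\gamma+1)$.

(3) Fix the coins of the probes and one of the at most $2^{s't}$ possible sequences of probe values. Run GUESS on these values with uniformly random $R_1,\dots,R_t$. For a fixed set $F$, the product $\prod_{z\in F}M_z$ is a martingale as the bits are read. Hence $\mathbb P[F\subseteq H]\le2^{-\gamma|F|}$. A union bound over the sequences and the sets $F$ of size $s't$ shows that, in the real run, $\mathbb P[|H|\ge s't]\le(2N\cdot2^{-\gamma})^{s't}$. □

Part (1) involves no union bound over rules. We may therefore include any admissible collection of rules, however many of them are wrong.

## 4. SPARSIFICATION

### 4.1 Warm-up: Certificates

We process independent samples $T_1,T_2,\dots$ of $E$ with slowly growing intensities, and learn the sets $C_j=\mathrm{cl}(T_1\cup\dots\cup T_j)$ in turn. Let $C_0=\mathrm{cl}(\emptyset)$.

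To decode $T_j$, we walk along the preceding $O(\log N)$ closures. At the step from $C_{i-1}$ to $C_i$, a rule guesses all the unknown elements of $T_j$ outside $C_{i-1}$. We will show that each of these either lies in $C_i$, and can be ignored from then on, or can be isolated by a query. Lemma 3.1 then halves the number of unknown elements that matter.

The parameters are $m=\lfloor\log N\rfloor+1$, an even integer $\ell=\Theta(\log N)$, and $b=\Theta(\ell\log N)$. For a large constant $a$, let $\lambda_j=N^{-a}2^{j/m}$, and let $J=O(\log^2N)$ be the first index with $\lambda_J\ge a\ln N$. Let
$$\sigma_j=\frac{1-e^{-\lambda_j/\ell}}{1-e^{-\lambda_j}}\ge\frac1\ell .$$

> **Algorithm CERTIFICATE**
>
> 1. Draw independent samples $\Omega_1,\dots,\Omega_J$ of $[N]$, with $\Omega_j$ of intensity $\lambda_j$. Write $T_j=E\cap\Omega_j$. Set $B_0=\dots=B_m=\emptyset$.
> 2. For $j=m+1,\dots,J$:
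>    - (a) Set $K=\emptyset$.
>    - (b) For $i=j-m,\dots,j-1$: draw $b$ fresh samples $S$ of $[N]$ of rate $\sigma_j$. For each, run GUESS$(1/(2b))$ on $T_j\cap S$, with fresh probes and the rules below. Then add all $b$ outputs to $K$.
>    - (c) Set $B_j=B_{j-1}\cup K$.
> 3. Return $B_J$.
>
> *Rules.* There is one rule, of cost $|U|$, for each nonempty $U\subseteq[N]$. With $W_z=B_{i-1}\cup\big(((K\cup U)\cap S)-z\big)$, it has
> $$D=\emptyset,\qquad P=\{z\in U\cap S:z\notin\mathrm{cl}(W_z)\},$$
> $$f(y,\emptyset)=\{z\in P:\mathrm{Test}(y,Q(z,W_z))=1\}.$$

**Figure 2:** Certificate algorithm. All samples and probes are taken in advance. Only the rules depend on earlier outputs.

**Lemma 4.1 (Isolation).** *Fix $j>m$ and $j-m\le i<j$. W.h.p., for every $z\in T_j\setminus C_i$, one of the $b$ samples $S$ drawn for $(j,i)$ satisfies*
$$z\in S\qquad\text{and}\qquad z\notin\mathrm{cl}\big(C_{i-1}\cup((T_j\cap S)-z)\big).$$

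*Proof.* Fix $z\in E$ and condition on $\Omega_1,\dots,\Omega_{i-1}$. Say that a set $Y$ *blocks* $z$ if $z\in\mathrm{cl}(C_{i-1}\cup((E\cap Y)-z))$. This property is monotone in $Y$ and does not depend on whether $z\in Y$. Let $\pi$ be the probability that a sample of intensity $\lambda_j/\ell$ blocks $z$.

Suppose $\pi\ge1/8$. Since $\lambda_i\ge\lambda_j/2$, we may view $\Omega_i$ as containing $\ell/2$ independent samples of intensity $\lambda_j/\ell$. So $\Omega_i$ blocks $z$ except with probability $(7/8)^{\ell/2}$. When it does, $z\in C_i$ and there is nothing to prove.

Suppose $\pi<1/8$. Write $\Omega_j$ as a union of independent samples $Y_1,\dots,Y_\ell$ of intensity $\lambda_j/\ell$, and let $\theta$ be the fraction of them that block $z$. By Lemma 2.1, $\mathbb P[\theta>1/4]\le e^{-\ell/32}$. Given $\Omega_j$, each of these samples has the distribution of $\Omega_j\cap S$, by the choice of $\sigma_j$. Therefore
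$$\mathbb P[\Omega_j\cap S\text{ blocks }z\mid\Omega_j]=\mathbb E[\theta\mid\Omega_j]\le\tfrac14+\mathbb P[\theta>\tfrac14\mid\Omega_j].$$
By Markov's inequality, this is at most $1/2$ except with probability $4e^{-\ell/32}$. In that case each $S$ independently succeeds for $z$ with probability at least $\sigma_j/2\ge1/(2\ell)$. One of the $b$ samples then succeeds w.h.p. □

**Theorem 4.1.** *Given any detector for $\mathcal Q$, not necessarily linear, CERTIFICATE uses $O(\log^8N)$ probes and, for every $E\subseteq[N]$, returns a certificate for $E$ w.h.p.*

*Proof.* W.h.p. $T_1=\dots=T_m=\emptyset$ and $T_J=E$. By Lemma 3.1(1), w.h.p. we always have $K\subseteq T_j$. We show by induction that $\mathrm{cl}(B_j)=C_j$.

Fix $j>m$. At the start of step $i$, let $U_i=T_j\setminus(C_{i-1}\cup K)$, and let $U_j$ be the corresponding set after the last step. These sets are nested. We claim that $|U_{i+1}|\le|U_i|/2$.

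Assume $U_i\neq\emptyset$, and consider the rule with $U=U_i$ in the run for $S$. We have $K\cup U_i\subseteq T_j\subseteq C_{i-1}\cup K\cup U_i$ and $\mathrm{cl}(B_{i-1})=C_{i-1}$. Hence
$$\mathrm{cl}(W_z)=\mathrm{cl}\big(C_{i-1}\cup((T_j\cap S)-z)\big).$$
For $z\in P$, the query $Q(z,W_z)$ therefore meets $T_j\cap S$ exactly in $z$. These queries are determined before the probes of this run are used, so w.h.p. all the tests on them are correct and the rule holds. By Lemma 3.1(2), the run misses at most $|U_i|/(2b)$ elements of $P$.

By Lemma 4.1, every element of $U_i\setminus C_i$ belongs to $P$ in at least one of the $b$ runs. This proves the claim.

Since $2^m>N$, we obtain $U_j=\emptyset$. Thus $T_j\subseteq C_{j-1}\cup K$ and $\mathrm{cl}(B_j)=C_j$. Finally, $B_J\subseteq E$ and $C_J=\mathrm{cl}(E)$.

There are at most $Jmb=O(\log^5N)$ runs, and each uses $O(b\log N)=O(\log^3N)$ probes. □

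### 4.2 Recovering Masked Elements

Certificates of random samples are not enough for sparsification. Suppose every query consists of one common block of $\sqrt N$ elements together with an arbitrary set of other elements, and suppose $E=[N]$. Then one element of the block is a certificate, while a sparsifier must keep almost everything. A sample that is sparse enough to avoid the block contains few of the needed elements.

This is where we use linearity. A rule may guess the block and subtract it, even when the block itself cannot be recovered.

**Definition 6.** Disjoint sets $D,P\subseteq T$ form a *masked pair* in $T$ if $z\notin\mathrm{cl}((T\setminus D)-z)$ for every $z\in P$.

> **Algorithm UNMASK($\eta$)**
>
> 1. Take the probes that CERTIFICATE needs for the set $T$. For every $A\subseteq[N]$, subtract $\phi(A\cap R)$ from each probe of a set $T\cap R$, using that probe's coins, and run CERTIFICATE on the results. Call the output $B_A$.
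> 2. For disjoint sets $D,P$ with $A=D\cup P\ne\emptyset$, let $W_z=B_A\cup(P-z)$. If $z\notin\mathrm{cl}(W_z)$ for all $z\in P$, create a rule of cost $|A|$ with sets $D,P$ and
> $$f(y,D')=\{z\in P:\mathrm{Test}(y-\phi(D'),\,Q(z,W_z))=1\}.$$
> 3. Run GUESS$(\eta)$ on $T$ with these rules and fresh probes. Return its output $K$.

**Figure 3:** Recovering masked elements. When $A\not\subseteq T$, the set $B_A$ may be meaningless.

**Lemma 4.2.** *Given a linear detector and $N^{-O(1)}\le\eta<1$, UNMASK uses $O(\log^8N+\eta^{-1}\log N)$ probes and returns $K\subseteq T$ w.h.p. For each fixed masked pair $(D,P)$ in $T$, w.h.p.*
$$|P\setminus K|\le\eta(|D|+|P|).$$

*Proof.* There are at most $\binom Nu2^u\le(2N)^u$ rules of cost $u$, so the collection is admissible. It is independent of the probes in Step 3. Lemma 3.1(1) gives $K\subseteq T$ w.h.p.

Fix a masked pair with $A=D\cup P\neq\emptyset$. By linearity, the values used to compute $B_A$ are genuine probes for $T\setminus A$. By Theorem 4.1, w.h.p. $\mathrm{cl}(B_A)=\mathrm{cl}(T\setminus A)$. Then $\mathrm{cl}(W_z)=\mathrm{cl}((T\setminus D)-z)$ for each $z\in P$. So the rule for $(D,P)$ is created, and $Q(z,W_z)$ meets $T\setminus D$ exactly in $z$.

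In Step 3, we have $y_i-\phi(R_i\cap D)=\phi((T\setminus D)\cap R_i)$. The set $(T\setminus D)\cap R_i$ meets $Q(z,W_z)$ if and only if $z\in R_i$. Hence the rule holds w.h.p., and Lemma 3.1(2) applies. □

### 4.3 Halving

We now recover enough elements of a set $X$ that the remaining ones can be sampled at rate $1/2$ without distorting any query. Fix an accuracy $N^{-O(1)}\le\alpha<1$. Let $k=\Theta(\alpha^{-2}\log^4N)$ be a power of two, with a large hidden constant. The *rates* are $q\in\{1/k,2/k,4/k,\dots,1\}$.

> **Algorithm HALVE**
>
> 1. For each rate $q$, perform $\Theta(q^{-1}\log N)$ independent *trials*. A trial takes a sample $T$ of $X$ of rate $q$ and runs UNMASK$(\eta_q)$ on $T$, where $\eta_q=1/(8kq)$.
> 2. Let $H$ be the union of the outputs of all trials.
> 3. Draw a fresh sample $Z$ of $[N]$ of rate $1/2$. The *remainder* is $X'=(X\setminus H)\cap Z$.

**Figure 4:** One halving step. The decoder learns $H$ but not $X'$.

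The number of probes is
$$\sum_q O(q^{-1}\log N)\cdot O(\log^8N+kq\log N)=O(k\log^9N).$$

For the analysis, let $K$ denote the output of a trial. Define
$$U=\{z\in X:\ \mathbb P[z\in K\mid z\in T]<1/2\text{ for a trial at every rate}\}.$$
This set is determined by $X$ and is not random. Each element of $X\setminus U$ is found, at some rate $q$, with probability at least $q/2$ per trial. So w.h.p.
$$X\setminus U\subseteq H\subseteq X.\tag{1}$$

The *weight* of a query $Q$ is $|Q\cap X|$. We show that the queries of each weight have a simple structure on $U$.

**Lemma 4.3.** *A query of weight at most $k/4$ avoids $U$.*

*Proof.* Let $Q$ be such a query and let $z\in Q\cap X$. Consider a trial at rate $1/k$, conditioned on $z\in T$. With probability at least $3/4$ we have $Q\cap T=\{z\}$, and then $(\emptyset,\{z\})$ is a masked pair in $T$. Since $\eta_q<1$, Lemma 4.2 gives $z\in K$ w.h.p. Thus $z\notin U$. □

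Say that $Q$ *exposes* an element $z\in U\setminus Q$ at rate $q$ if a sample $T$ of $X$ of rate $q$ satisfies
$$\mathbb P\big[z\notin\mathrm{cl}((T\setminus Q)-z)\big]\ge3/4 .$$
The event here is independent of whether $z\in T$.

**Lemma 4.4.** *At each rate $q$, a query of weight $c>k/4$ exposes at most $2c/(kq)$ elements.*

*Proof.* Let $Y$ be the set of exposed elements. In a trial at rate $q$, let
$$D=T\cap Q,\qquad P=\{z\in Y\cap T:z\notin\mathrm{cl}((T\setminus Q)-z)\}.$$
This is a masked pair, and it is determined by $T$. We may take the failure probability in Lemma 4.2 to be at most $1/(32N)$. Then
$$\mathbb E|P\setminus K|\le\eta_q\,q\,(c+|Y|)+\frac1{32}.$$
On the other hand, fix $z\in Y$ and condition on $z\in T$. Then $z\in P$ with probability at least $3/4$. Since $z\in U$, we have $z\in K$ with probability less than $1/2$. Hence $\mathbb E|P\setminus K|\ge q|Y|/4$.

Using $\eta_q\le1/8$ and $\eta_qq=1/(8k)$, we get $q|Y|/8\le c/(8k)+1/32$. So $q|Y|\le c/k+1/4\le2c/k$. □

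Let $\mathcal F_c=\{Q\cap U:Q\in\mathcal Q\text{ has weight }c\}$. The distance between two sets is the size of their symmetric difference. Fix $r=\Theta(\log N)$ with $N(3/4)^r\le1/4$.

**Lemma 4.5 (Covering).** *For each $c>k/4$ and each rate $q$, there is a subfamily $\mathcal N_q\subseteq\mathcal F_c$ with $|\mathcal N_q|\le2(N+1)^{4rqc}$ such that every member of $\mathcal F_c$ is within distance $4c/(kq)$ of some member of $\mathcal N_q$.*

*Proof.* Let $\mathcal N_q$ be a maximal subfamily whose pairwise distances exceed $4c/(kq)$. Maximality gives the covering property. Represent each member of $\mathcal N_q$ by a query of weight $c$.

Draw independent samples $T_1,\dots,T_r$ of $X$ of rate $q$, and let $T^*$ be their union. Call a representative $Q$ *good* if:

- $|Q\cap T^*|\le4rqc$, and
- every $z\in U\setminus Q$ that is not exposed by $Q$ lies in $\mathrm{cl}((T_i\setminus Q)-z)$ for some $i$.

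The first condition fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $N(3/4)^r\le1/4$. So we can fix the samples in such a way that at least half of the representatives are good.

Suppose two good representatives $Q,Q'$ have the same intersection with $T^*$. Let $z\in U\cap(Q'\setminus Q)$. For every $i$, the query $Q'$ contains $z$ and avoids $T_i\setminus Q$. Hence $z\notin\mathrm{cl}((T_i\setminus Q)-z)$ for every $i$, and so $Q$ exposes $z$. In the same way, $Q'$ exposes every element of $U\cap(Q\setminus Q')$. By Lemma 4.4, the distance between $Q\cap U$ and $Q'\cap U$ is at most $4c/(kq)$, which forces $Q=Q'$.

Thus the good representatives have distinct intersections with $T^*$. Each intersection has size at most $4rqc$, and there are at most $(N+1)^{4rqc}$ such sets. □

Denser samples give finer but larger covers. The product of the radius and the logarithm of the size is $O(c^2k^{-1}\log^2N)$ at every rate. This balance produces the factor $\epsilon^{-2}$.

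**Lemma 4.6 (Halving).** *W.h.p., $H\subseteq X$ and every query $Q$ satisfies*
$$\big|\,|Q\cap H|+2|Q\cap X'|-|Q\cap X|\,\big|\le\alpha|Q\cap X|.$$

*Proof.* Condition on a set $H$ satisfying (1). For $z\in X\setminus H$, let $\chi(z)=1$ if $z\in Z$ and $\chi(z)=-1$ otherwise. Let $\chi=0$ elsewhere, and write $\chi(F)=\sum_{z\in F}\chi(z)$. The left side of the inequality equals $|\chi(Q\cap U)|$. By Lemma 4.3 it vanishes for queries of weight at most $k/4$.

Fix $c>k/4$. For $F\in\mathcal F_c$, let $F_q$ be a nearest member of $\mathcal N_q$, and put $F_{1/(2k)}=\emptyset$. Then
$$\chi(F)=\big(\chi(F)-\chi(F_1)\big)+\sum_q\big(\chi(F_q)-\chi(F_{q/2})\big).$$
The first term has magnitude at most $4c/k$. The term for $q$ is a sum of at most $12c/(kq)$ independent signs. This follows from the triangle inequality when $q>1/k$, and from $|F_q|\le c$ when $q=1/k$.

Let $\beta=8\ln2+8r\ln(N+1)=O(\log^2N)$. Since $qc>1/4$, Lemma 4.5 gives $|\mathcal N_q|\le e^{\beta qc/2}$. So at most $e^{\beta qc}$ pairs $(F_q,F_{q/2})$ occur. By Lemma 2.1, the term for one pair exceeds $c\sqrt{48\beta/k}$ in magnitude with probability at most $2e^{-2\beta qc}$. The probability that this happens for some pair is at most $2e^{-\beta qc}\le2e^{-\beta/4}$.

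After a union bound over $c$ and $q$, w.h.p. every $F\in\mathcal F_c$ satisfies
$$|\chi(F)|\le c\Big(\frac4k+(1+\log k)\sqrt{48\beta/k}\Big)\le\alpha c .$$
The last inequality uses the choice of $k$ and the fact that $\log k=O(\log N)$. □

### 4.4 The Sparsifier

**Theorem 4.2 (Main Theorem).** *Let $\mathcal Q$ be any family of subsets of $[N]$ that has an $s$-bit linear detector, and let $1/N\le\epsilon<1$. There is a linear sketch with $O(s\epsilon^{-2}\log^{17}N)$ bits from which, for every $E\subseteq[N]$, an $\epsilon$-sparsifier of $E$ can be recovered w.h.p. The sketch consists of $O(\epsilon^{-2}\log^{17}N)$ copies of the detector, applied to random subsets of $E$. The sparsifier has $O(s\epsilon^{-2}\log^{17}N)$ nonzero weights.*

*Proof.* Let $L=\Theta(\log N)$ and $\alpha=\epsilon/(2L)$. Put $X_0=E$. For $j=0,\dots,L-1$, apply HALVE to $X_j$ with fresh randomness. Call the recovered set $H_j$, the sample in Step 3 $Z_j$, and the remainder $X_{j+1}$. Output
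$$w=\sum_{j<L}2^j\,\mathbf 1_{H_j}.$$

All measurements can be made in advance. Indeed,
$$X_j=(E\cap Z_0\cap\dots\cap Z_{j-1})\setminus(H_0\cup\dots\cup H_{j-1}).$$
To obtain a probe of $X_j\cap R$, we store a probe of $E\cap Z_0\cap\dots\cap Z_{j-1}\cap R$. When decoding, we subtract the previously recovered elements that lie in this set. The set $X_j$ is independent of the randomness used at level $j$, so Lemma 4.6 applies at every level.

Let $w_j=\sum_{i<j}2^i\mathbf 1_{H_i}+2^j\mathbf 1_{X_j}$. By Lemma 4.6, w.h.p. every query satisfies
$$|w_{j+1}(Q)-w_j(Q)|\le\alpha2^j|Q\cap X_j|\le\alpha w_j(Q).$$
We have $w_0=\mathbf 1_E$. Also $X_L=\emptyset$ except with probability $N2^{-L}$, in which case $w_L=w$. Since $(1-\alpha)^L\ge1-\epsilon$ and $(1+\alpha)^L\le1+\epsilon$, the output is an $\epsilon$-sparsifier.

Here $k=O(\epsilon^{-2}\log^6N)$. The total number of probes is $O(Lk\log^9N)=O(\epsilon^{-2}\log^{16}N)$, and each consists of $O(\log N)$ copies of the original detector. Every element of the output comes from Step 3 of some call to UNMASK. By Lemma 3.1(3), w.h.p. the number of such elements is at most the number of bits in the sketch. □

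Conversely, a sparsifier tells us which queries are empty. This gives the following characterization.

**Corollary 4.1.** *Let $s(\mathcal Q)$ be the fewest bits in a linear detector for $\mathcal Q$. Let $s_\epsilon(\mathcal Q)$ be the fewest bits in a linear sketch that yields an $\epsilon$-sparsifier of each input set with probability at least $2/3$. For every $\mathcal Q$ and every $1/N\le\epsilon<1$,*
$$s(\mathcal Q)\le s_\epsilon(\mathcal Q)\le s(\mathcal Q)\cdot O(\epsilon^{-2}\log^{17}N).$$

The exponent of $\epsilon$ is optimal. Graph cuts have $s(\mathcal Q)=O(n)$, while approximating all cuts requires $\Omega(n/\epsilon^2)$ bits for $\epsilon>1/\sqrt n$ [3]. We have not tried to optimize the exponent of $\log N$.

### 4.5 Reducing the Randomness

Newman's argument [20] removes the long public random string. Suppose the sketch fails on each input with probability at most $N^{-a}$. Draw $N^{2a+1}$ independent settings of all its coins. By Lemma 2.1 and a union bound over the $2^N$ inputs, there is a choice of this list for which every input fails on at most a $2N^{-a}$ fraction of the settings. An algorithm need only store a random index into the list, which takes $O(\log N)$ bits. The resulting algorithm is non-uniform.

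### 4.6 Sparsifying a Weighted Set

Suppose each element has an integer weight in $[1,W]$ and is inserted or deleted together with its entire weight. For each $i$, sketch the set of elements whose weight has a one in binary position $i$. Scale the $i$th sparsifier by $2^i$ and add the results. For $W\le\mathrm{poly}(N)$, this gives a weighted sparsifier w.h.p. at the cost of another factor $O(\log N)$. This encoding is not linear in the weights, so it does not support updates that increment a weight.

## 5. EXAMPLES

To apply Theorem 4.2, one only has to exhibit a detector. We give three examples. In each, the input is a set and $1/N\le\epsilon<1$.

**Corollary 5.1 (Subgroup queries).** *Let $a_1,\dots,a_N$ lie in a nontrivial finite abelian group $\Gamma$. Suppose each query has the form $\{e:a_e\notin\Gamma'\}$ for some subgroup $\Gamma'$. Then $s_\epsilon(\mathcal Q)=\tilde O(\epsilon^{-2}\log|\Gamma|)$.*

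*Proof.* Sum $a_e$ over a random half of the input. If the input avoids the query, the sum lies in $\Gamma'$. Otherwise, fix the choices for all elements except one that lies in the query. At most one of the two possible sums lies in $\Gamma'$. Two independent repetitions give a detector. □

For graph cuts, take $\Gamma=\mathbb Z_2^n$ and let $a_{uv}$ be the indicator vector of $\{u,v\}$. The cut defined by $S$ corresponds to the subgroup of vectors with even weight on $S$. This recovers the $\tilde O(n\epsilon^{-2})$ sketch size of [2] for simple graphs, without using any fact about connectivity.

The zero patterns of a detector need not be exact.

**Corollary 5.2 (Approximate zero patterns).** *Let $a_1,\dots,a_N\in\mathbb Z^d$ have entries of magnitude at most $\mathrm{poly}(N)$. Suppose that for each query $Q$ there is $v\in\mathbb R^d$ with*
$$|\langle v,a_e\rangle|\ge1\ \text{ for all } e\in Q,\qquad\sum_{e\notin Q}\langle v,a_e\rangle^2\le1/10 .$$
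*Then $s_\epsilon(\mathcal Q)=\tilde O(d\epsilon^{-2})$.*

*Proof.* Store $y=\sum_{e\in E}\pm a_e$ with independent random signs, and test whether $|\langle v,y\rangle|\ge1$. If $E$ avoids $Q$, the test succeeds with probability at most $1/10$, by Markov's inequality applied to $\langle v,y\rangle^2$. If $e\in E\cap Q$, then however the other signs are fixed, one of the two signs for $e$ makes the test succeed. The OR of two independent repetitions is a detector. □

Our last example assumes nothing about how the given sketch works. Fix a finite domain and a finite constraint language. The universe consists of all constraints on $n$ variables, so $N=\mathrm{poly}(n)$. For each assignment, the constraints it violates form a query.

**Corollary 5.3 (Satisfiability implies sparsification).** *Suppose the language contains the constraint "$x=v$" for every domain value $v$. Suppose an $s$-bit linear sketch decides satisfiability of each set of constraints with probability at least $2/3$. Then a linear sketch with $\tilde O((s+n)\epsilon^{-2})$ bits yields, w.h.p., a reweighted subinstance that $(1\pm\epsilon)$-approximates the number of constraints violated by every assignment.*

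*Proof.* Store the constraints of the form "$x=v$" exactly, using $O(n)$ bits, and apply the given sketch to the remaining constraints. To test an assignment, first check the stored constraints directly. Then use linearity to add to the sketch the $n$ constraints that fix the variables to this assignment. The resulting set is satisfiable exactly when the assignment satisfies all the remaining constraints. This is a linear detector with $s+O(n)$ bits, and Theorem 4.2 applies. □

## 6. REFERENCES

[1] K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. In *SODA*, 2012.

[2] K. J. Ahn, S. Guha, and A. McGregor. Graph sketches: sparsification, spanners, and subgraphs. In *PODS*, 2012.

[3] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.

[4] A. Bandekar, A. Sharma, and S. Velusamy. A new characterization of streaming decidability of Boolean CSPs under deletions. arXiv:2611.07309, 2026.

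[5] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025.

[6] Y. Chen, S. Khanna, and H. Li. On weighted graph sparsification by linear sketching. In *FOCS*, 2022.

[7] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6), 1978.

[8] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[9] A. Goel, M. Kapralov, and I. Post. Single pass sparsification in the streaming model with edge deletions. arXiv:1203.4900, 2012.

[10] S. Guha, A. McGregor, and D. Tench. Vertex and hyperedge connectivity in dynamic graph streams. In *PODS*, 2015.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69(2), 1995.

[12] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

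[13] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014.

[14] S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. In *SODA*, 2024.

[15] S. Khanna, A. Putterman, and M. Sudan. Near-optimal size linear sketches for hypergraph cut sparsifiers. In *FOCS*, 2024.

[16] I. Koutis and S. C. Xu. Simple parallel and distributed algorithms for spectral graph sparsification. *ACM Trans. Parallel Comput.*, 3(2), 2016.

[17] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[18] H. Lin, V. Mirrokni, and D. P. Woodruff. Near-optimal space and time cut sparsification in turnstile streams. arXiv:2611.03604, 2026.

[19] Y. P. Liu, H.-A. Nguyen, V. Shah, and D. P. Woodruff. A nearly optimal min-cut algorithm for dynamic streams. arXiv:2610.34097, 2026.

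[20] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 39(2), 1991.

[21] A. Sharma and S. Velusamy. Characterizing streaming decidability of CSPs via non-redundancy. arXiv:2604.21922, 2026.

[22] T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *NeurIPS*, 2023.
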